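# A Classification of the Difference-of-Convex Dual Pairs for PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

Quan, Suykens and Patrinos exhibited three dual pairs of difference-of-convex (DC) programs that perform principal component analysis (PCA). We determine all such pairs when the number of components is below both dimensions of the data. With no symmetry, smoothness or coercivity assumed, the primal performs PCA on all data exactly when the dual does, and exactly when the optimal value is a strictly monotone function of the leading singular values alone. The proof rests on a rigidity theorem that needs no convexity. For a four-parameter family of Schatten pairs containing the three known ones, we find the exact range in which PCA is performed, exclude spurious local minimizers, and give the sharp linear rate at which the DC algorithm (DCA) converges to a global solution. Finally, we show that among radial sample-wise objectives only the quadratic one can yield PCA, whatever the regularizer.

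## 1 Introduction

Principal component analysis reduces a data matrix $X\in\mathbb R^{N\times d}$ to $s$ features by projecting onto a leading singular subspace. Many optimization problems have this subspace as their solution. The choice among them determines which algorithms apply and whether the kernel trick is available.

Quan, Suykens and Patrinos [1] studied this choice through problems of the form $\min_W G(W)-F(XW)$, with $G$ and $F$ convex, and their Toland duals [2]. Their main theorem [1, Thm. 3.1] gives three pairs $(G,F)$ that perform PCA, and [1, Prop. 3.3] adds a fourth. We ask which pairs have this property.

**Contributions.**

1. We give necessary and sufficient conditions for an arbitrary DC pair to perform PCA (Theorem 3.3). Necessity follows from a converse to the classical optimality properties of principal components (Theorem 3.1).
2. We solve a four-parameter family containing the four pairs above, including all its local minimizers (Theorem 3.7). We prove that the DCA iterates themselves converge, and find the sharp rate (Theorem 3.8).
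3. We show that every PCA pair has a kernel form (Corollary 3.6), and that no regularizer turns a non-quadratic radial sample-wise objective into PCA (Theorem 4.1).

**Related work.** DC duality for one principal component appears in [4, 5], and for several in [6, 1]. Broad classes of orthogonally invariant criteria are optimized by principal components [7, 8]. Eftekhari and Hauser [9] showed that nonnegative combinations of elementary symmetric polynomials perform PCA without spurious local optima; for the reconstruction error this goes back to [16]. These works give sufficient conditions for objectives that are invariant from the outset. We know of no earlier converse for arbitrary objectives.

Two known ideas are related to our proof. In elasticity, a stored energy is isotropic if stress and strain always share their eigenvectors [10]. Our hypothesis concerns only one subspace. We recover the missing rotations by composing admissible motions, as in accessibility arguments of sub-Riemannian geometry [11].

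For Schatten pairs, DCA is a matrix version of Boyd's power method [12] and contains the polar iteration of [15]. The ratio $(q-1)/(p-1)$ in our rate also occurs in contraction estimates for power methods on cones [13, 14]. Here the rank is constrained and the column space of the iterates moves.

## 2 Preliminaries

### 2.1 Notation

Fix $1\le s\le\min(N,d)$. The vector $\sigma(M)$ lists the singular values of $M$ in nonincreasing order, and $\sigma_{[s]}(M)$ lists the first $s$. Singular values with larger index than the size permits are zero. We write $\|\cdot\|_{S_p}$ for the Schatten norm, $p'$ for the conjugate exponent, $\odot$ for the entrywise product and $\delta_C$ for the indicator of $C$. The spectral unit ball of $\mathbb R^{d\times s}$ is $\mathcal B$.

*Leading frames* $(U,V)$ of $X$ consist of the first $s$ left and right singular vectors in some SVD of $X$. Their column spaces are *left* and *right principal subspaces*. These are unique on the open dense set
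$$\mathcal X=\{X\in\mathbb R^{N\times d}:\sigma_s(X)>\sigma_{s+1}(X)\}.$$
On $\mathcal X$, the orthogonal projector $P(X)$ onto the right principal subspace is smooth.

A **profile** is a continuous function $h:\mathbb R^s\to\mathbb R$ that is absolutely symmetric (invariant under permutations and sign changes) and strictly increasing in each variable on $(0,\infty)^s$. It is nondecreasing on $[0,\infty)^s$, and comparison with the midpoint $(a+b)/2$ gives
$$a\in(0,\infty)^s,\quad 0\le b\le a,\quad b\neq a\quad\Longrightarrow\quad h(b)<h(a).\tag{1}$$
A point $a$ is *regular* for $h$ if $a_1>\dots>a_s>0$ and $h$ is differentiable at $a$. For convex $h$, regular points are dense in this ordered cone.

### 2.2 Difference-of-convex duality

A *DC pair* consists of closed proper convex functions $G$ on $\mathbb R^{d\times s}$ and $F$ on $\mathbb R^{N\times s}$. It defines the problems
$$\operatorname*{minimize}_{W\in\operatorname{dom}G}\ G(W)-F(XW),\tag{P}$$
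$$\operatorname*{minimize}_{H\in\operatorname{dom}F^*}\ F^*(H)-G^*(X^\top H).\tag{D}$$
A *solution* is a minimizer with finite value. Both infima equal $-\nu(X)$ [2], where
$$\nu(X)=\sup_{W,H}\ \langle HW^\top,X\rangle-G(W)-F^*(H).\tag{2}$$
The function $\nu$ is convex and never equals $-\infty$. A maximizer $(W,H)$ in (2) is a *solution pair*. Its components solve (P) and (D), and they satisfy $H\in\partial F(XW)$ and $HW^\top\in\partial\nu(X)$.

Problem (D) is the primal problem of $(F^*,G^*)$ with data $X^\top$. We refer to this as *symmetry*.

### 2.3 Difference-of-convex algorithm

DCA [3] alternates the two steps
$$H^{(k)}\in\partial F(XW^{(k)}),\qquad W^{(k+1)}\in\partial G^*(X^\top H^{(k)}).$$

## 3 Principal Component Analysis

We first treat general objectives, then DC pairs, and then an explicit family. The proofs are in Appendices B and C.

### 3.1 General formulations

Consider any objective that sees the data only through the features $XW$. Constraints are encoded by the value $-\infty$.

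**Theorem 3.1 (Rigidity).** *Let $s<\min(N,d)$, and let $\Psi:\mathbb R^{N\times s}\times\mathbb R^{d\times s}\to[-\infty,\infty]$ be any function. Suppose that*
$$\nu(X)=\sup_W\Psi(XW,W)$$
*is finite and continuous on $\mathbb R^{N\times d}$, and that the supremum is attained for $X\in\mathcal X$. The following are equivalent.*

1. *For every $X\in\mathcal X$, every maximizer spans the right principal subspace.*
2. *There is a profile $h$ with $\nu=h\circ\sigma_{[s]}$.*

The first condition mentions only a subspace of $\mathbb R^d$. It nevertheless forces $\nu$ to be invariant under both $O(d)$ and $O(N)$.

### 3.2 DC dual formulations

**Definition 3.2.** A DC pair is a **PCA pair** if, for every $X$ with $\operatorname{rank}X\ge s$, both problems have solutions, every solution of (P) spans a right principal subspace, and every solution of (D) spans a left principal subspace.

For DC pairs, the continuity and attainment hypotheses of Theorem 3.1 can be removed. This gives our main theorem.

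**Theorem 3.3 (All PCA DC pairs).** *Let $s<\min(N,d)$. For any DC pair $(G,F)$, the following are equivalent.*

- **(a)** *$(G,F)$ is a PCA pair.*
- **(b)** *For every $X\in\mathcal X$, (P) has solutions and they all span the right principal subspace.*
- **(c)** *For every $X\in\mathcal X$, (D) has solutions and they all span the left principal subspace.*
- **(d)** *There is a convex profile $h$ with $\nu=h\circ\sigma_{[s]}$.*
- **(e)** *There is a convex profile $h$ such that*
$$G(W)+F^*(H)\ \ge\ h^*\big(\sigma_{[s]}(HW^\top)\big)\quad\text{for all }W,H,\tag{3}$$
*and every matrix $U\operatorname{Diag}(\nabla h(a))V^\top$, with $a$ regular and $U^\top U=V^\top V=I_s$, has a factorization $HW^\top$ giving equality in (3).*

*The profiles in (d) and (e) coincide, and every convex profile arises from a PCA pair. For a PCA pair and $X\in\mathcal X$, every solution pair satisfies*
$$HW^\top=U\operatorname{Diag}(\mu)V^\top,\qquad\mu\in\partial h(\sigma_{[s]}(X)),\tag{4}$$
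*for some leading frames $(U,V)$. The implication (d)$\Rightarrow$(a) also holds when $s=\min(N,d)$.*

Condition (e) does not involve the data. It identifies PCA pairs with factorization formulas for spectral penalties, in the spirit of the formula $\|M\|_{S_1}=\min_{M=HW^\top}\frac12(\|W\|_{S_2}^2+\|H\|_{S_2}^2)$ [17]. In two common settings the criterion simplifies.

**Proposition 3.4.** *Let $s<\min(N,d)$ and let $(G,F)$ be a DC pair.*

1. *Suppose $G=g\circ\sigma$ and $F=f\circ\sigma$ with $g,f$ absolutely symmetric. Then $\nu=h\circ\sigma_{[s]}$, where*
$$h(a)=\sup_{w\in\operatorname{dom}g}f(a\odot w)-g(w).\tag{5}$$
*The pair is a PCA pair if and only if $h$ is finite and strictly increasing in each variable on $(0,\infty)^s$.*
2. *The pair $(\delta_{\mathcal B},F)$ is a PCA pair if and only if there is a convex profile $h$ with $\sup_{R\in O(s)}F(YR)=h(\sigma(Y))$ for all $Y$.*

**Remark 3.5.** Invariance of $\nu$ cannot be strengthened to invariance of $G$ and $F$. For $s\ge2$, take
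$$G(W)=\delta_{\mathcal B}(W)+\sum_{i<j\le s}|W_{ij}|,\qquad F=\tfrac12\|\cdot\|_{S_2}^2.$$
By the LQ factorization, every $s$-dimensional subspace has an orthonormal basis on which the penalty vanishes. Thus (d) holds with $h=\frac12\|\cdot\|_2^2$.

In [1, Prop. 3.5 and Thm. 3.8], kernel formulations are derived for unitarily invariant $G$. Every PCA pair admits one after symmetrization.

**Corollary 3.6 (Kernel form).** *Let $s<\min(N,d)$, let $(G,F)$ be a PCA pair, and let $\operatorname{rank}X\ge s$ and $K=XX^\top$. Define $\Gamma(Z^\top Z)=\max_{Q\in O(d)}G^*(QZ)$. The problem*
$$\operatorname*{minimize}_H\ F^*(H)-\Gamma(H^\top KH)$$
*has the same value as (D), and its solutions include those of (D). Each solution $H$ spans a left principal subspace. For a new point $\tilde x$, the vector $(H^\top KH)^{-1/2}H^\top X\tilde x$ gives orthonormal coordinates of the projection of $\tilde x$ onto a right principal subspace.*

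### 3.3 Schatten pairs

Put $\phi_\alpha(t)=t^\alpha/\alpha$ for $1\le\alpha<\infty$, and $\phi_\infty=\delta_{[0,1]}$. For $p,\alpha,q,\beta\in[1,\infty]$, the *Schatten pair* $G=\phi_\alpha(\|\cdot\|_{S_p})$, $F=\phi_\beta(\|\cdot\|_{S_q})$ gives the dual problems
$$\min_W\ \phi_\alpha(\|W\|_{S_p})-\phi_\beta(\|XW\|_{S_q}),\qquad\min_H\ \phi_{\beta'}(\|H\|_{S_{q'}})-\phi_{\alpha'}(\|X^\top H\|_{S_{p'}}).$$
If $s=1$, all these norms coincide, and we set $(p,q)=(\infty,1)$ by convention.

**Theorem 3.7.** *For $s<\min(N,d)$, a Schatten pair is a PCA pair if and only if $q<p$ and $\beta<\alpha$.*

*Assume these two inequalities. For any $s\le\operatorname{rank}X$, put*
$$\frac1r=\frac1q-\frac1p,\qquad\frac1\gamma=\frac1\beta-\frac1\alpha,\qquad a=\sigma_{[s]}(X),\qquad c=\|a\|_r.$$
*The optimal value is $-c^\gamma/\gamma$, and every local minimizer of either problem is global. The minimizers are exactly*
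$$W=c^{\gamma/\alpha}\,V\operatorname{Diag}(a/c)^{r/p}R,\qquad H=c^{\gamma/\beta'}\,U\operatorname{Diag}(a/c)^{r/q'}R,\tag{6}$$
*where $(U,V)$ are leading frames and $R\in O(s)$.*

The pairs of [1] are four points of this family.

| Pair in [1] | $(p,\alpha,q,\beta)$ | Profile $h(a)$ |
|---|---|---|
| (l)–(m) | $(\infty,\infty,2,2)$ | $\frac12\lVert a\rVert_2^2$ |
| (n)–(o) | $(\infty,\infty,2,1)$ | $\lVert a\rVert_2$ |
| (p)–(q) | $(\infty,2,2,1)$ | $\frac12\lVert a\rVert_2^2$ |
| Prop. 3.3 | $(4,4,2,2)$ | $\frac14\lVert a\rVert_4^4$ |

By (6), the primal solutions do not depend on $\beta$ when $\alpha=\infty$, and the dual solutions do not depend on $\alpha$ when $\beta=1$. This contains both coincidences of minimizers in [1, Thm. 3.1].

### 3.4 DC algorithms

For the variance objective, [1, Thm. 3.11] identifies the subspaces generated by DCA with those of simultaneous iteration. For other pairs, finding the subspace does not solve the problem, because the weights in (6) must also be found.

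**Theorem 3.8.** *Consider a Schatten pair with $q<p$ and $\beta<\alpha$. Let $X\in\mathcal X$ have leading frames $(U,V)$, and suppose $V^\top W^{(0)}$ is invertible, as it is for almost every $W^{(0)}$. Then the DCA iterates are uniquely determined and*
$$\operatorname{col}W^{(k)}=\operatorname{col}\big((X^\top X)^kW^{(0)}\big).$$
*They converge to a solution pair $(W^\star,H^\star)$, and*
$$\limsup_{k\to\infty}\|W^{(k)}-W^\star\|_{S_2}^{1/k}\ \le\ \rho:=\max\left\{\frac{\sigma_{s+1}(X)^2}{\sigma_s(X)^2},\ \frac{q-1}{p-1},\ \frac{\beta-1}{\alpha-1}\right\}<1.$$
*For every such pair and every $X\in\mathcal X$, some admissible $W^{(0)}$ gives equality.*

In particular, Algorithm 3 of [1] converges to a global minimizer from almost every start, with sharp rate $\max\{\sigma_{s+1}^2/\sigma_s^2,\,1/3\}$.

## 4 Sample-wise objectives

Robust variants of PCA often replace the squared length of each projected sample by another function, such as a Huber function [6]. The classification shows that no choice of regularizer can compensate for such a change.

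**Theorem 4.1.** *Let $s<d$ and $s+2\le N$. Let $\ell:\mathbb R\to\mathbb R$ be convex and even, and let $F(Y)=\sum_{i=1}^N\ell(\|Y_{i,:}\|)$. There is a $G$ for which $(G,F)$ is a PCA pair if and only if $\ell(t)=\ell(0)+\frac\lambda2t^2$ with $\lambda>0$.*

## 5 Limitations

The hypothesis $s<\min(N,d)$ in Theorem 3.3 cannot be dropped. For $s=d$, the pair $G=\delta_{\{I\}}$, $F=0$ satisfies (b) but not (d).

The classification concerns global solutions. Our results on local minimizers and DCA cover only Schatten pairs, and the rate is asymptotic. By its sharpness, no Schatten pair improves on the worst-case rate of simultaneous iteration.

## 6 Conclusion and future outlook

A DC pair performs PCA exactly when its value function is a convex profile of the leading singular values. Two natural questions remain. Which PCA pairs outside the Schatten family are free of spurious local minimizers? Can DCA for a non-invariant PCA pair converge faster than simultaneous iteration?

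## A Facts from convex and matrix analysis

**Fact A.1** ([18]). Let $f$ be closed, proper, convex and absolutely symmetric. Then $f\circ\sigma$ is convex, with conjugate $f^*\circ\sigma$. Its subgradients at $M$ are the matrices $\hat U\operatorname{Diag}(\mu)\hat V^\top$, where $\mu\in\partial f(\sigma(M))$ and $\hat U\operatorname{Diag}(\sigma(M))\hat V^\top$ is an SVD of $M$.

**Fact A.2** (Singular value inequalities; see [19]).

1. $\sigma_i(XM)\le\sigma_i(X)\|M\|_{S_\infty}$.
2. (Horn) For $W\in\mathbb R^{d\times s}$, the vector $\sigma(XW)$ is weakly majorized by $\sigma_{[s]}(X)\odot\sigma(W)$. Hence $f(\sigma(XW))\le f(\sigma_{[s]}(X)\odot\sigma(W))$ for convex, absolutely symmetric $f$.
3. (von Neumann) $\langle M,X\rangle\le\langle\sigma(M),\sigma(X)\rangle$.
4. For orthonormal systems $(u_i)$, $(v_i)$ and $1\le q<\infty$, we have $\sum_i|u_i^\top Mv_i|^q\le\|M\|_{S_q}^q$.
5. (Ky Fan) An orthogonal projector $\Pi$ of rank $s$ satisfies $\|X\Pi\|_{S_2}^2=\sum_{i\le s}\sigma_i(X)^2$ if and only if its range is a right principal subspace.

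**Fact A.3** (Euler's method [20]). Suppose an ordinary differential equation with smooth right-hand side on an open set has a solution on $[0,\tau]$. For large $n$, the Euler polygon with step $\tau/n$ and the same initial value stays in that set. It converges to the solution as $n\to\infty$.

**Fact A.4** (Daleckii–Krein [19]). For smooth $\varphi$, the derivative of the symmetric matrix function $\varphi(\cdot)$ at $\operatorname{Diag}(\lambda)$ multiplies entry $(i,j)$ by $(\varphi(\lambda_i)-\varphi(\lambda_j))/(\lambda_i-\lambda_j)$. When $\lambda_i=\lambda_j$, this is read as $\varphi'(\lambda_i)$.

**Fact A.5** ([21, §10.1]). If the iterates $x_k$ of a smooth map converge to a fixed point $x^\star$ at which the derivative has spectral radius at most $\rho<1$, then $\limsup_k\|x_k-x^\star\|^{1/k}\le\rho$.

## B Missing proofs

### B.1 Proof of Theorem 3.1

**(2)$\Rightarrow$(1).** This direction works for every $s\le\min(N,d)$ and every $X$ of rank at least $s$. Let $\Pi$ be the orthogonal projector onto $\operatorname{col}W$. Since $X\Pi W=XW$,
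$$\Psi(XW,W)\le\nu(X\Pi)=h(\sigma_{[s]}(X\Pi)).\tag{7}$$
Also $\sigma_{[s]}(X\Pi)\le\sigma_{[s]}(X)$ by Fact A.2(1). If $W$ is a maximizer, (1) forces these vectors to be equal. So $\Pi$ has rank $s$, and Fact A.2(5) applies.

**(1)$\Rightarrow$(2).** Call a smooth curve $X:[0,\tau]\to\mathcal X$ *horizontal* if $\dot X(t)P(X(t))=0$ for all $t$.

*Step 1: $\nu$ is constant along horizontal curves.* Let $M\in\mathcal X$ and $EP(M)=0$. A maximizer $W$ for $M$ satisfies $EW=0$, so
$$\nu(M+E)\ge\Psi(MW,W)=\nu(M).\tag{8}$$
A horizontal curve $X(t)$ solves the differential equation
$$\dot M=\dot X(t)\,(I-P(M)),\qquad M\in\mathcal X.$$
By (8), no Euler step for this equation decreases $\nu$. Fact A.3 and continuity give $\nu(X(\tau))\ge\nu(X(0))$. The reversed curve is also horizontal, so equality holds.

*Step 2: the trailing singular values are irrelevant.* For $X\in\mathcal X$, the curve $X-tX(I-P(X))$, $0\le t\le1$, stays in $\mathcal X$ with constant projector $P(X)$. It is horizontal, so
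$$\nu(X)=\nu(XP(X)).\tag{9}$$

For the next two steps, let $X_0\in\mathcal X$ and let $A,B$ be skew-symmetric. The curve $e^{tA}X_0e^{-tB}$ has projector $e^{tB}P(X_0)e^{-tB}$. It is therefore horizontal if
$$(AX_0-X_0B)P(X_0)=0.\tag{10}$$

*Step 3: right invariance.* Let $X$ have rank $s$, and let $n\in\mathbb R^d$ be a unit vector. Since $s<d$, there are unit vectors $x\in\operatorname{col}X^\top$ and $z\in\ker X$ whose span contains $n$. Put $B=zx^\top-xz^\top$. Then $XBP(X)=Xzx^\top=0$, so (10) holds with $X_0=X$ and $A=0$. Hence $\nu(Xe^{-tB})=\nu(X)$ for all $t\ge0$.

The matrices $e^{-tB}$ run through all rotations of the plane spanned by $x,z$. One of them is $(I-2zz^\top)(I-2nn^\top)$. As $Xz=0$, we get
$$\nu\big(X(I-2nn^\top)\big)=\nu(X).$$
Reflections generate $O(d)$, so $\nu(XQ)=\nu(X)$ for all $Q\in O(d)$ and all $X$ of rank $s$.

*Step 4: left invariance.* We add one small singular value, which lets a right rotation compensate for a left one. Let $X$ have rank $s$, and let $n\in\mathbb R^N$ be a unit vector. Since $s<N$, there are unit vectors $u\in\operatorname{col}X$ and $y\in\ker X^\top$ whose span contains $n$. Choose a unit $z\in\ker X$ and $0<\varepsilon<\sigma_s(X)$, and set
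$$X_0=X+\varepsilon yz^\top,\qquad A=yu^\top-uy^\top,\qquad x=\varepsilon^{-1}X^\top u,\qquad B=zx^\top-xz^\top.$$
Then $X_0\in\mathcal X$ and $P(X_0)=P(X)$. Moreover,
$$AX_0P(X_0)=AX=yu^\top X,\qquad X_0BP(X_0)=X_0zx^\top=yu^\top X.$$
Thus (10) holds, and $\nu(e^{tA}X_0e^{-tB})=\nu(X_0)$.

Applying (9) to both sides gives $\nu(e^{tA}Xe^{-tB})=\nu(X)$. By Step 3, $\nu(e^{tA}X)=\nu(X)$. Choose $t$ with $e^{tA}=(I-2nn^\top)(I-2yy^\top)$. Since $y^\top X=0$, we obtain $\nu((I-2nn^\top)X)=\nu(X)$. Hence $\nu$ is also $O(N)$-invariant on matrices of rank $s$.

*Step 5: the profile.* Put $X_a=\sum_{i\le s}a_ie_ie_i^\top\in\mathbb R^{N\times d}$ and $h(a)=\nu(X_a)$. By Steps 2–4 and continuity, $h$ is absolutely symmetric and $\nu=h\circ\sigma_{[s]}$ everywhere.

Let $a\in(0,\infty)^s$, $i\le s$ and $t>0$. The matrix $X'=X_a+te_ie_{s+1}^\top$ has rank $s$. Its singular values are those of $X_a$ with $a_i$ replaced by $\sqrt{a_i^2+t^2}$. A maximizer $W$ for $X_a$ has column space $\operatorname{span}(e_1,\dots,e_s)$, so $X'W=X_aW$. This is not the row space of $X'$, so $W$ is not a maximizer for $X'$. Therefore $\nu(X')>\nu(X_a)$, and $h$ is strictly increasing in its $i$th variable. ∎

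### B.2 Proof of Theorem 3.3

Take $\Psi(Y,W)=F(Y)-G(W)$ for $W\in\operatorname{dom}G$, and $-\infty$ otherwise. Clearly (a) implies (b) and (c).

**(b)$\Rightarrow$(d) and (c)$\Rightarrow$(d).** Under (b), the convex set $\operatorname{dom}\nu$ contains the dense set $\mathcal X$. Hence $\nu$ is finite everywhere, and therefore continuous. Theorem 3.1 gives the profile $h(a)=\nu(X_a)$, which is convex because $\nu$ is. The second implication follows by symmetry.

**(d)$\Rightarrow$(a).** Here $s=\min(N,d)$ is allowed. First, $\operatorname{dom}G$ contains a matrix $W_0$ of rank $s$. Otherwise, for $\sigma_{[s]}(X)=a>0$, inequality (7) would give
$$\nu(X)\le h(a_1,\dots,a_{s-1},0)<h(a).$$
Every $Y$ can be written as $XW_0$, so $F(Y)\le\nu(X)+G(W_0)<\infty$. By symmetry, $G^*$ is also finite everywhere. It follows that $G$ and $F^*$ are each bounded below by $\|\cdot\|_{S_2}$ minus a constant.

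Applying (2) to $2X$ gives
$$G(W)+F^*(H)-\langle HW^\top,X\rangle\ \ge\ \tfrac12\big(G(W)+F^*(H)-\nu(2X)\big).$$
The left side is thus coercive, as well as proper and lower semicontinuous. So a solution pair exists for every $X$. The first part of B.1, together with symmetry, gives the claims on column spaces.

**Formula (4).** Assume (d). Then $\nu=\tilde h\circ\sigma$ for the convex, absolutely symmetric function $\tilde h(x)=\nu(\operatorname{Diag}x)$ on $\mathbb R^{\min(N,d)}$. For $X\in\mathcal X$, we have $\tilde h(x)=h(x_1,\dots,x_s)$ near $\sigma(X)$. Since $HW^\top\in\partial\nu(X)$, Fact A.1 gives (4).

**(d)$\Rightarrow$(e).** Write $HW^\top=U\operatorname{Diag}(m)V^\top$ with $m=\sigma_{[s]}(HW^\top)$. Using $X=U\operatorname{Diag}(b)V^\top$ in (2) gives
$$G(W)+F^*(H)\ge\langle m,b\rangle-h(b).$$
The supremum over $b\in\mathbb R^s$ is (3).

Now let $a$ be regular, let $U,V$ have orthonormal columns, and put $X=U\operatorname{Diag}(a)V^\top$. Its leading frames are unique up to simultaneous sign changes. By (4), a solution pair satisfies $HW^\top=U\operatorname{Diag}(\nabla h(a))V^\top$, and
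$$G(W)+F^*(H)=\langle\nabla h(a),a\rangle-h(a)=h^*(\nabla h(a)).$$
This is equality in (3), because $h^*$ is absolutely symmetric.

**(e)$\Rightarrow$(d).** By (3), Fact A.2(3) and the Fenchel–Young inequality, $\nu\le h\circ\sigma_{[s]}$. So $\nu$ is finite and continuous. If $a=\sigma_{[s]}(X)$ is regular, the factorization in (e) for leading frames of $X$ gives
$$\nu(X)\ge\langle\nabla h(a),a\rangle-h^*(\nabla h(a))=h(a).$$
Such $X$ are dense, which proves (d).

**Every convex profile occurs.** Take $G=\delta_{\mathcal B}$ and $F=h\circ\sigma$, which is convex by Fact A.1. Fact A.2(1) gives $\nu\le h\circ\sigma_{[s]}$, and a leading frame $W=V$ gives equality. ∎

### B.3 Proof of Proposition 3.4

(1) Fact A.2(2) gives $\nu(X)\le h(\sigma_{[s]}(X))$. The choices $W=V\operatorname{Diag}(w)$, with $V$ a leading frame, give the reverse inequality. This calculation also holds for $s=\min(N,d)$. The function (5) is convex and absolutely symmetric, so Theorem 3.3 gives the criterion.

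(2) Put $\bar F(Y)=\sup_{R\in O(s)}F(YR)$. Since $\mathcal BR=\mathcal B$ for $R\in O(s)$, replacing $F$ by $\bar F$ leaves $\nu$ unchanged. Thus $\bar F=h\circ\sigma$ implies (d), by the last paragraph of B.2.

Conversely, the spectral unit ball of $\mathbb R^{s\times s}$ is the convex hull of $O(s)$. Convexity of $F$ therefore gives $\nu([\,Y\ \ 0\,])=\bar F(Y)$. So (d) implies $\bar F=h\circ\sigma$. ∎

### B.4 Proof of Corollary 3.6

By B.2, $G^*$ is finite and hence continuous. Two matrices in $\mathbb R^{d\times s}$ with the same Gram matrix differ by a left orthogonal factor, so $\Gamma$ is well defined.

The new objective is the pointwise minimum, over $Q\in O(d)$, of the objectives of (D) with data $XQ^\top$. These all have optimal value $-\nu(X)$ by Theorem 3.3. The new solution set is therefore the union of their solution sets. All the matrices $XQ^\top$ have the same left principal subspaces, so each solution $H$ spans one.

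Finally, $X^\top H(H^\top KH)^{-1/2}$ is an orthonormal basis of a right principal subspace. Apply its transpose to $\tilde x$. ∎

### B.5 Proof of Theorem 3.7

*Step 1: the parameter range.* The number $c=\max_{\|w\|_p=1}\|a\odot w\|_q$ equals $\|a\|_r$ if $q<p$, by Hölder's inequality. It equals $\|a\|_\infty$ if $q\ge p$. By (5),
$$h(a)=\sup_{t\ge0,\ t\in\operatorname{dom}\phi_\alpha}\phi_\beta(ct)-\phi_\alpha(t).$$
If $\beta\ge\alpha$, this is infinite for $c>1$. If $\beta<\alpha$, it equals $c^\gamma/\gamma$. For $s\ge2$, the norm $\|a\|_\infty$ is not strictly increasing in each variable. Theorem 3.3 now gives the first assertion.

From now on, $q<p$ and $\beta<\alpha$. The same calculation gives the optimal value, and solutions exist by (d)$\Rightarrow$(a). Symmetry preserves the family and the numbers $r,\gamma$, so it suffices to treat (P).

*Step 2: fixed points of DCA.* For $Y$ of full column rank, set
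$$D_{q,\beta}(Y)=\|Y\|_{S_q}^{\beta-q}\,Y(Y^\top Y)^{q/2-1}.$$
The exponents $q,\beta,p',\alpha'$ are finite. At matrices of full column rank, $\nabla F=D_{q,\beta}$ and $\nabla G^*=D_{p',\alpha'}$.

Suppose $Y=XW$ has rank $s$, and put $H=D_{q,\beta}(Y)$ and $Z=X^\top H$. The matrix $W^\top Z=Y^\top H$ is invertible, so $Z$ has rank $s$. Thus the DCA step is unique and is given by the smooth map
$$T(W)=D_{p',\alpha'}\big(X^\top D_{q,\beta}(XW)\big).$$

If $T(W)=W$, the identity $Y^\top H=W^\top Z$ becomes
$$\|Y\|_{S_q}^{\beta-q}(Y^\top Y)^{q/2}=\|Z\|_{S_{p'}}^{\alpha'-p'}(Z^\top Z)^{p'/2}.$$
Write this matrix as $mR^\top\operatorname{Diag}(\pi)R$, with $R\in O(s)$, $\pi>0$ and $\sum_i\pi_i=1$. Taking traces gives $m=\|Y\|_{S_q}^\beta=\|Z\|_{S_{p'}}^{\alpha'}$. Hence there are $U,V$ with orthonormal columns such that
$$\begin{aligned}Y&=m^{1/\beta}U\operatorname{Diag}(\pi)^{1/q}R,&H&=m^{1/\beta'}U\operatorname{Diag}(\pi)^{1/q'}R,\\Z&=m^{1/\alpha'}V\operatorname{Diag}(\pi)^{1/p'}R,&W&=m^{1/\alpha}V\operatorname{Diag}(\pi)^{1/p}R.\end{aligned}\tag{11}$$
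The relations $Y=XW$ and $Z=X^\top H$ now read
$$XV=U\operatorname{Diag}(b),\qquad X^\top U=V\operatorname{Diag}(b),\qquad b_i=m^{1/\gamma}\pi_i^{1/r}.$$
So the columns of $U,V$ are singular vectors of $X$, and $m=\|b\|_r^\gamma$. In particular, **a fixed point spanning a right principal subspace has the form (6)**, after a permutation is absorbed into $R$.

*Step 3: local minimizers have full rank.* Let $W$ be a local minimizer. Since $\beta<\alpha$, the objective is negative at $tW_0$ whenever $XW_0\ne0$ and $t>0$ is small. Hence $W\ne0$. Restricting to the $S_p$-sphere through $W$ shows that $W$ locally maximizes the ratio $\|XW\|_{S_q}/\|W\|_{S_p}$. In particular, $Y=XW\ne0$.

Suppose $\operatorname{rank}Y<s\le\operatorname{rank}X$. Then there are unit vectors $z\perp\operatorname{col}W$ and $y\perp\operatorname{col}Y$ with $y^\top Xz\ne0$. There is also a unit $\xi\in\ker Y$. For any $\Delta$ and $t>0$,
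$$\max_\pm\|Y\pm t\Delta\|_{S_q}^q\ \ge\ \|Y\|_{S_q}^q+t^q|y^\top\Delta\xi|^q.\tag{12}$$
To see this, apply Fact A.2(4) to the singular pairs of $Y$ with nonzero singular value, together with $(y,\xi)$. Then average over the two signs and use convexity of $|\cdot|^q$.

There are two cases.

- If $W\xi=0$, consider $W\pm tz\xi^\top$. Its $S_p$-norm changes by $O(t^p)$, and is unchanged for small $t$ if $p=\infty$. By (12), for one sign the numerator of the ratio increases by at least a constant times $t^q$. As $q<p$, the ratio increases.
- If $W\xi\ne0$, put $x=W\xi/\|W\xi\|\in\ker X$. Left-multiply $W$ by the rotation that turns $x$ towards $z$ through an angle $\theta$. This preserves $\sigma(W)$ and changes $Y$ to $Y+(\sin\theta)\Delta$, where $\Delta=Xzx^\top W$. Since $y^\top\Delta\xi=(y^\top Xz)\|W\xi\|\ne0$, (12) shows that the ratio increases for one sign of any small $\theta\ne0$.

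Both cases contradict local maximality, so $\operatorname{rank}Y=s$.

*Step 4: local minimizers are global.* Since $F$ is differentiable at $Y$, local optimality gives $X^\top\nabla F(Y)\in\partial G(W)$. Thus $T(W)=W$, and (11) applies.

If $\operatorname{col}V$ were not principal, there would be a right singular vector $v\perp\operatorname{col}V$ whose singular value exceeds some $b_i$. Rotating the $i$th column of $V$ slightly towards $v$ preserves $\sigma(W)$. It keeps the columns of $XWR^\top$ orthogonal, lengthens the $i$th one, and fixes the others. This contradicts local optimality.

Every local minimizer therefore has the form (6). All such matrices have the same objective value, and a global minimizer exists, so all of them are global minimizers. ∎

### B.6 Proof of Theorem 4.1

For quadratic $\ell$, take $G=\delta_{\mathcal B}$.

Conversely, let $(G,F)$ be a PCA pair with profile $h$. The function $\ell$ is not constant, since $\nu$ is not, so it grows at least linearly. For $\tau>0$, the strictly convex function $\ell(t)-\tau\log t$ has a unique minimizer $t(\tau)>0$. It depends continuously on $\tau$ and is characterized by $\tau/t\in\partial\ell(t)$. We show that
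$$\Lambda(\tau)=\tau/t(\tau)^2$$
is constant.

Fix a regular point $a$, and put $C=\operatorname{Diag}(a\odot\nabla h(a))$, which is positive definite. Let $U,V$ have orthonormal columns, with every $s$ rows of $U$ linearly independent. Let $(W,H)$ be a solution pair for $X=U\operatorname{Diag}(a)V^\top$, and put $Y=XW$. Both $Y$ and $H$ span $\operatorname{col}U$, so $H=YS$ for some matrix $S$. By (4), $YH^\top=UCU^\top$.

The rows of $Y$ are nonzero. Since $H\in\partial F(Y)$,
$$Y_{i,:}S=H_{i,:}=\lambda_iY_{i,:},\qquad\lambda_i\|Y_{i,:}\|\in\partial\ell(\|Y_{i,:}\|).$$
Any $s+1$ rows of $Y$ satisfy a linear relation that is unique up to scale and has no zero coefficient. Multiplying this relation by $S$ shows that all the $\lambda_i$ are equal.

Put $\tau_i=(UCU^\top)_{ii}=\lambda_i\|Y_{i,:}\|^2>0$. Then $\|Y_{i,:}\|=t(\tau_i)$ and $\lambda_i=\Lambda(\tau_i)$. Hence $\Lambda(\tau_1)=\Lambda(\tau_2)$. By density and continuity, this identity holds for every $U$ with orthonormal columns whose first two rows are nonzero.

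Take the $j$th column of $U$ to be $\omega_1e_1+\omega_2e_2+(1-\omega_1^2-\omega_2^2)^{1/2}e_3$, and the other columns to be $e_4,\dots,e_{s+2}$. Then $\tau_i=C_{jj}\omega_i^2$ for $i=1,2$, so $\Lambda$ is constant on $(0,C_{jj}/2]$.

By convexity, $\operatorname{tr}C\ge h(a)-h(0)$, which is unbounded over regular $a$. Thus $\Lambda\equiv\lambda>0$. It follows that $\lambda t\in\partial\ell(t)$ for all $t>0$, which proves the claim. ∎

## C DC algorithms

### Proof of Theorem 3.8

By unitary invariance, assume $X$ is diagonal with entries $\sigma_i=\sigma_i(X)$. Let $\mathcal S$ be the compact set of primal solutions (6), and put
$$\theta_1=(q-1)(p'-1)=\frac{q-1}{p-1},\qquad\theta_2=(\beta-1)(\alpha'-1)=\frac{\beta-1}{\alpha-1}.$$

*Step 1: the subspaces.* The maps $D_{q,\beta}$ and $D_{p',\alpha'}$ of B.5 multiply their argument on the right by an invertible matrix. By induction, $V^\top W^{(k)}$ is invertible, $W^{(k+1)}=T(W^{(k)})$, and the column spaces are as stated. Since $\sigma_s>\sigma_{s+1}$, they converge to $\operatorname{col}V$.

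*Step 2: compactness.* The matrix $X$ is injective on each of these subspaces and on their limit, so it is bounded below on them uniformly in $k$. Likewise, $X^\top$ is bounded below on $\operatorname{col}X\supseteq\operatorname{col}H^{(k)}$. The multiplications by $X$ and $X^\top$ in DCA therefore change each singular value by a factor bounded away from $0$ and $\infty$.

With $\kappa(Y)=\sigma_1(Y)/\sigma_s(Y)$, we have
$$\kappa(D_{q,\beta}(Y))=\kappa(Y)^{q-1},\qquad\|D_{q,\beta}(Y)\|_{S_{q'}}=\|Y\|_{S_q}^{\beta-1},$$
and similarly for $D_{p',\alpha'}$. Hence, for a constant $C$ independent of $k$,
$$\log\kappa(W^{(k+1)})\le C+\theta_1\log\kappa(W^{(k)}),$$
$$\big|\log\|W^{(k+1)}\|_{S_2}\big|\le C+\theta_2\big|\log\|W^{(k)}\|_{S_2}\big|.$$
As $\theta_1,\theta_2<1$, the iterates stay in a compact set of rank-$s$ matrices.

*Step 3: limit points.* Let $J$ be the objective of (P). If $W\in\operatorname{dom}G$ and $\operatorname{rank}XW=s$, convexity of $F$ gives
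$$J(W')\le G(W')-F(XW)-\langle X^\top\nabla F(XW),W'-W\rangle.$$
The right side equals $J(W)$ at $W'=W$, and its unique minimizer is $T(W)$. Thus $J(T(W))\le J(W)$, with equality only at fixed points.

For $k\ge1$, the iterates lie in the closed set $\operatorname{dom}G$, on which $J$ is continuous. Every limit point $\bar W$ spans $\operatorname{col}V$. Since $J(W^{(k)})$ converges and $T$ is continuous at $\bar W$, we have $J(T(\bar W))=J(\bar W)$. So $\bar W$ is a fixed point, and $\bar W\in\mathcal S$ by Step 2 of B.5.

All $W\in\mathcal S$ have the same diagonal matrix $M^\star=WW^\top$. Therefore $M^{(k)}=W^{(k)}W^{(k)\top}\to M^\star$.

*Step 4: linearization.* We have $M^{(k+1)}=\bar T(M^{(k)})$, where
$$\bar T(M)=\Phi_{p',\alpha'}\big(X^\top\Phi_{q,\beta}(XMX^\top)X\big),\qquad\Phi_{q,\beta}(A)=(\operatorname{tr}A^{q/2})^{2(\beta-q)/q}A^{q-1},$$
and powers act on nonzero eigenvalues only. Replace the scalar power functions by smooth functions that vanish near zero and are unchanged near the nonzero limiting eigenvalues. This makes $\bar T$ smooth on a neighbourhood of $M^\star$ in the symmetric matrices, without changing the recursion for large $k$.

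Let $w_i,y_i,\eta_i,z_i$ be the singular values of $W,Y,H,Z$ in (11) at a solution, extended by zero for $i>s$. Then $y_i=\sigma_iw_i$ and $z_i=\sigma_i\eta_i$. By Fact A.4, the derivative of $\bar T$ at $M^\star$ annihilates the entries with $i,j>s$. For $i\le s$ and $j>i$, it multiplies entry $(i,j)$ by
$$\rho_{ij}=\sigma_i^2\sigma_j^2\,\frac{\eta_i^2-\eta_j^2}{y_i^2-y_j^2}\,\frac{w_i^2-w_j^2}{z_i^2-z_j^2}.$$
Here we use that off-diagonal perturbations do not change the traces to first order.

For $j>s$, this gives $\rho_{ij}=\sigma_j^2/\sigma_i^2$. For $j\le s$, put $t=\log(\pi_i/\pi_j)$. By (11),
$$\rho_{ij}=\frac{\sinh(t/p)}{\sinh(t/q)}\cdot\frac{\sinh(t/q')}{\sinh(t/p')},$$
read as a limit when $t=0$. We have $1/p<1/q$ and $1/q'<1/p'$, and $\sinh$ is odd and convex on $[0,\infty)$. Hence
$$0\le\rho_{ij}\le\frac qp\cdot\frac{p'}{q'}=\theta_1.$$

For the first $s$ diagonal entries, use logarithmic coordinates. Multiplication by $X$ or $X^\top$ is then a translation. With the idempotent $E=\mathbf 1\pi^\top$, the derivatives of the two maps $\Phi$ are
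$$(q-1)(I-E)+(\beta-1)E,\qquad(p'-1)(I-E)+(\alpha'-1)E.$$
The same $\pi$ occurs in both, by (11). Their product is $\theta_1(I-E)+\theta_2E$.

The full derivative thus has spectral radius at most $\rho$. Fact A.5 gives $\limsup_k\|M^{(k)}-M^\star\|^{1/k}\le\rho$.

*Step 5: convergence of the iterates.* Let $M=WW^\top$ be near $M^\star$. Write the top $s\times s$ block of $W$ in polar form as $(M_{1:s,1:s})^{1/2}R$. Then
$$WR^\top=M_{:,1:s}\,(M_{1:s,1:s})^{-1/2}.$$
The right side is smooth in $M$ and belongs to $\mathcal S$ at $M^\star$. Since $\mathcal SR=\mathcal S$, we get $\operatorname{dist}(W,\mathcal S)=O(\|M-M^\star\|)$.

The map $T-\mathrm{id}$ is smooth near $\mathcal S$ and vanishes on it. Consequently,
$$\|W^{(k+1)}-W^{(k)}\|=O(\|M^{(k)}-M^\star\|).$$
Summing the tails proves convergence to some $W^\star\in\mathcal S$ at the stated rate. Also $H^{(k)}\to H^\star=\nabla F(XW^\star)$, and $(W^\star,H^\star)$ is a solution pair.

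*Step 6: sharpness.* Each positive term in $\rho$ is a lower bound on the rate for some admissible start.

- If $W^{(0)}$ has columns $e_1,\dots,e_{s-1},e_s+e_{s+1}$, the largest angle between $\operatorname{col}W^{(k)}$ and $\operatorname{col}V$ has tangent $(\sigma_{s+1}/\sigma_s)^{2k}$.
- If $s\ge2$, take $W^{(0)}$ diagonal with positive entries and $W^{(0)}_{11}/W^{(0)}_{22}\ne w_1/w_2$. Each step multiplies $\log(W^{(k)}_{11}/W^{(k)}_{22})-\log(w_1/w_2)$ by exactly $\theta_1$. For $s=1$, our convention gives $\theta_1=0$.
- If $W^{(0)}=2W^\star$ with $W^\star\in\mathcal S$, homogeneity gives $W^{(k)}=2^{\theta_2^k}W^\star$. ∎
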